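\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Coker}{Coker}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\ad}{ad}
\newcommand{\f}{\mathfrak{f}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\el}{\mathfrak{l}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\ab}{\mathfrak{a}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Cas}{\mathcal{C}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\wt}{\widetilde}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
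\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Casimir functions of free nilpotent Lie groups\\ of step three and higher: finite generation fails\\ in all but finitely many cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Casimir functions of a Lie group, that is, the polynomial invariants of its coadjoint representation, form an algebra.
For free nilpotent groups of step 2 this algebra is finitely generated in every rank.
We prove that this is false for step 3 and for each higher step.

Namely, for rank $r$ and step $s$ the algebra is not finitely generated if $s=3$ and $r\geqslant 21675$, if $s\geqslant 4$ and $r\geqslant 10769$, and if $s\geqslant 58$ and $r\geqslant 2$.
This covers all but finitely many pairs with $r\geqslant 2$, $s\geqslant 3$.
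In these cases the center of the universal enveloping algebra is not Noetherian.

The obstruction comes from an elliptic curve of solutions to the linear relations between brackets of maximal length. For step 3 these relations are the Jacobi identities.
\end{abstract}

\section*{Introduction}

Our aim is to find out whether all Casimir functions of a free nilpotent Lie group are polynomials in finitely many of them.
These groups are the basic models of sub-Riemannian geometry and of left-invariant optimal control.
Their Casimir functions are the polynomial integrals shared by the vertical parts of all left-invariant Hamiltonian systems.
Under symmetrization they become the bi-invariant differential operators on the group~\cite[4.8.12]{dixmier}.

For step 2 the Casimir functions and coadjoint orbits are described by Yu.\,L.~Sachkov~\cite{sachkov}.
A.\,V.~Podobryaev~\cite{podobryaev} found complete systems of Casimir functions for steps 3 and 4.
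For step 3 and rank $r\geqslant 3$ his system consists of linear functions and determinants of order $r+1$, and general orbits are affine subspaces.
Orbits in general position for any step were characterized by F.~Filbir, D.~Nobile and M.~Rauscher~\cite{fnr}.
However, a complete system is only a maximal independent set of invariants, and these works do not decide whether the whole algebra has finitely many generators.
For nilpotent Lie algebras of dimension at most seven the algebra of invariants was described by A.\,I.~Ooms~\cite{ooms}.

It turns out that step 2 is the last step for which finite generation holds in all ranks.
For each step $s\geqslant 3$ it fails once the rank is at least $21675$, and for $s\geqslant 58$ it fails in every rank $r\geqslant 2$ (Theorem~\ref{th-main}).
In particular, for large rank no finite extension of the lists in~\cite{podobryaev} generates all Casimir functions.
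This is so even for step 3, where general orbits are flat.
A finite set of pairs $(r,s)$ remains undecided, and we do not claim that the numerical bounds are optimal.

The question is a case of Hilbert's fourteenth problem.
Linear actions whose invariants are not finitely generated were found by M.~Nagata~\cite{nagata}, and later for smaller groups by S.~Mukai~\cite{mukai} and J.~Tevelev~\cite{tevelev}.
From Nagata's example one obtains a nilpotent Lie algebra with the same property~\cite[4.9.20]{dixmier}.
That algebra is a quotient of a free nilpotent one, but invariants of a quotient need not lift, so this gives no answer to our question.

We use an older idea of D.~Rees~\cite{rees} and O.~Zariski~\cite{zariski}: a line bundle of degree zero and infinite order on an elliptic curve is a limit of ample classes, while none of its positive powers has a section.
The main work is to realize this situation in a free nilpotent Lie algebra, whose structure constants contain no parameters.
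Inverting one of Podobryaev's determinants leads to a variety given by bilinear equations.
We construct an elliptic curve of solutions of these equations, together with a subsystem on whose solutions the required line bundle is nef.

The text is organized as follows.
Section~\ref{sec-defs} fixes notation.
Section~\ref{sec-nets} gives a criterion of infinite generation in terms of matrices of linear forms, and Section~\ref{sec-construction} constructs a suitable matrix.
In Section~\ref{sec-top} we treat the Casimir functions that depend on the two top layers (Theorem~\ref{th-top}); for step 3 there are no others.
In Section~\ref{sec-any} we pass to other ranks and steps.
Section~\ref{sec-appl} contains applications.

\section{\label{sec-defs}Definitions and notation}

Let $\f(V)=\bigoplus_i\f_i(V)$ be the free Lie algebra on a vector space $V$ of dimension $r\geqslant 2$ over a field of characteristic zero.
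Its quotient $\g=\g_1\oplus\dots\oplus\g_s$ by the terms of degree greater than $s$ is \emph{the free nilpotent Lie algebra of rank $r$ and step $s$}.

\begin{definition}
\emph{The Casimir algebra} of a Lie algebra $\el$ is the center $\Cas(\el)=S(\el)^{\el}$ of the Poisson algebra of polynomials on $\el^*$.
For a free nilpotent $\g$ put $\Cas^+(\g)=\Cas(\g)\cap S(\g_{s-1}\oplus\g_s)$.
\end{definition}

Thus $\Cas^+(\g)$ consists of the polynomials in $(w,z)\in\g_{s-1}^*\oplus\g_s^*$ that are invariant under the shifts
\begin{equation}
\label{eq-shift}
(w,z)\mapsto\bigl(w+z([v,\,\cdot\,]),\,z\bigr),\qquad v\in V.
\end{equation}
Both algebras are defined by linear equations over $\mathbb{Q}$, so their finite generation does not depend on the field. From now on we work over $\C$.

\begin{remark}
\label{rem-layers}
Suppose that for some $p\in\g^*$ and all $i<k$ the pairing $p([\,\cdot\,,\,\cdot\,])$ between $\g_i$ and $\g_{s-i}$ has no kernel in $\g_i$. Then this holds for general $p$.
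Since $p([d_pf,\g])=0$ for $f\in\Cas(\g)$, the lowest component of $d_pf$ has degree at least $k$. Hence $\Cas(\g)\subset S(\g_k\oplus\dots\oplus\g_s)$.
By~\cite[Proposition~3]{podobryaev} this gives $\Cas(\g)=\Cas^+(\g)$ for $s=3$, $r\geqslant 3$.
\end{remark}

We use standard facts on free Lie algebras~\cite{reutenauer}.
Let $V=A\oplus B$. The tensor algebra $T(B)$ acts on $\f(V)$ by iterated brackets, written $u\cdot a$.
By the elimination theorem the ideal generated by $A$ is the free Lie algebra on $T(B)\cdot A\simeq T(B)\otimes A$.
Let $u\mapsto\bar u$ be the antiautomorphism of $T(B)$ equal to $-1$ on $B$.
Fix a basis $(b_i)$ of $B$. A Lie element $\ell\in\f(B)\subset T(B)$ satisfies $\bar\ell=-\ell$, so it can be written as
\begin{equation}
\label{eq-fox}
\ell=\sum_i\ell_i\,b_i=\sum_i b_i\,\bar\ell_i,\qquad \ell_i\in T(B).
\end{equation}
For $\xi\in\Hom(B,A)$ the substitution $b\mapsto b+\xi b$ takes $\ell$ to
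\begin{equation}
\label{eq-subst}
\ell+\sum_i\ell_i\cdot\xi b_i+(\text{terms of degree at least 2 in }A).
\end{equation}

A line bundle on a projective variety is \emph{nef} if its degree on every curve is nonnegative.
We need three facts~\cite[Sections~1.2, 1.4, 1.7]{lazarsfeld}.
The product of a nef bundle and an ample bundle is ample.
A bundle that is ample on a fiber of a projective morphism is relatively ample over a neighborhood of the corresponding point.
If the base is irreducible, then a bundle that is nef on one fiber is nef on a \emph{very general} fiber, that is, outside a countable union of proper closed subsets of the base.
No flatness is required.

\section{\label{sec-nets}A criterion of infinite generation}

Put $K=\C^3$.

\begin{definition}
\emph{A net} $N$ is a pair of finite-dimensional spaces $N',N''$ with linear maps $x:N'\to N''$ that depend linearly on $x\in K$.
Its \emph{size} is $\dim N'\to\dim N''$.
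The transposed maps form a net $N^T=(N''^*,N'^*)$.
A net is \emph{negative} if the bundle $\OO(-1,1)$ is nef on
$$
Z(N)=\{(x,y)\in\PP(K)\times\PP(N')\mid xy=0\}.
$$
\end{definition}

Morphisms, subnets and quotients of nets are defined in the obvious way.
Negativity can be restated as follows.
For any map of a smooth projective curve $C$ to $\PP(K)$, each invertible subsheaf of $N'\otimes\OO_C$ killed by $x$ has degree at most $-\deg\OO_C(1)$.

\begin{proposition}
\label{prop-negative}
An extension of a negative net by a negative net is negative.
If an irreducible family of nets of a fixed size has a negative member, then its very general member is negative.
\end{proposition}

\begin{proof}
An invertible subsheaf killed by $x$ either lies in the subnet or maps injectively to the quotient net.
The second claim is the semicontinuity of nefness recalled above.
\end{proof}

\begin{proposition}
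\label{prop-examples}
\emph{(1)} For each $d\geqslant 3$ there is a net $\Sigma_d$ of size $d\to d$ such that $\Sigma_d$ and $\Sigma_d^T$ are negative.\\
\emph{(2)} One can choose $\tau=\Sigma_3$ so that $Z(\tau)$ projects isomorphically onto a smooth cubic $E\subset\PP(K)$, and $\OO(-1,1)$ restricts to a bundle $L$ on $E$ of degree zero and infinite order.\\
\emph{(3)} There is a negative net $\Theta$ of size $6\to 5$.
\end{proposition}

\begin{proof}
Take a smooth plane curve of degree $d$ and genus $g$, and a line bundle $L$ on it of degree $g-1$ without sections.
Then $L(1)$ is the cokernel of a matrix of linear forms $\OO(-1)^d\to\OO^d$, and the transposed matrix has a cokernel of the same degree~\cite[Section~3]{beauville}.
On the curve the kernels of these matrices are dual to the cokernels, so they have degree $-(g-1+d)\leqslant -d$.
This proves~(1). For~(2) take $d=3$ and $L$ of infinite order.

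Fifteen general points of the plane lie on no quartic. Their ideal is generated by six quintics with five linear syzygies~\cite[Chapter~3]{eisenbud}.
Let $\Theta$ be the matrix whose rows are these syzygies. Away from the points its kernel is spanned by the vector of quintics.
So it suffices to show that $4h-\sum e_i$ is nef on the blow-up of the points, where $h$ is the class of a line and $e_i$ are the exceptional curves.
If the points lie on a smooth quartic, this is the class of an irreducible curve of self-intersection $1$. Hence it is nef for very general points.
\end{proof}

Fix $\tau$ and put $\widehat E=\{(x,\eta)\in(\C^3\setminus 0)^2\mid\tau(x)\eta=0\}$.

\begin{proposition}
\label{prop-criterion}
Let $\UU$ be a normal variety of pure dimension, $\gamma:\widehat E\to\UU$ a morphism, $\Gamma$ a negative net, and $K_1\supset K$ a finite-dimensional space.
Suppose that regular maps $X:\UU\to K_1$ and $y:\UU\to\Gamma'$ have the following properties.\\
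\emph{(1)} The sets $\{X=0\}$ and $\{y=0\}$ have codimension at least $2$.\\
\emph{(2)} We have $X(\gamma(x,\eta))=x$, and $y(\gamma(x,\eta))$ is an injective linear function of $\eta$.\\
\emph{(3)} The pair $(X,y)$ satisfies a finite system of homogeneous equations, each linear in $X$ or bilinear in $(X,y)$, with coefficients in $\OO(\UU)$.
The coefficients are constant on $\gamma(\widehat E)$, and for these constant values the set of solutions in $\PP(K_1)\times\PP(\Gamma')$ is $Z(\Gamma)$.\\
Then the algebra $\OO(\UU)$ is not finitely generated.
\end{proposition}

\begin{proof}
The functions on $\widehat E$ of bidegree $(i,j)\in\mathbb{Z}^2$ in $(x,\eta)$ form the space $H^0(E,L^j(i+j))$.
It is zero unless $i+j>0$ or $i=j=0$.
Assume that $\OO(\UU)$ is finitely generated.
Then there is an integer $q>0$ such that all bidegrees occurring in $\gamma^*f$ satisfy
\begin{equation}
\label{eq-cone}
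j\leqslant q(i+j),
\end{equation}
first for the generators $f$, and hence for all $f\in\OO(\UU)$.

Let $T$ be the affine space of coefficients of the system. We have a map $t:\UU\to T$ equal to a constant $t_0$ on $\gamma(\widehat E)$.
Let $\mathcal{Y}\subset\PP(K_1)\times\PP(\Gamma')\times T$ be the variety of solutions.
The bundle $F=\OO(1-2q,1+2q)=\OO(-1,1)^{2q}\otimes\OO(1,1)$ is ample on the fiber over $t_0$.
Hence it is ample over a principal open neighborhood $\{\theta\neq 0\}$ of $t_0$.
Over this neighborhood some power $F^k$, $k>0$, has a section that does not vanish identically on the image of $\widehat E$.
After multiplication by a power of $\theta$ this section extends to $\mathcal{Y}$.

The map $([X],[y],t)$ to $\mathcal{Y}$ is defined where $X\neq 0$ and $y\neq 0$, and $X,y$ trivialize the pullback of $F$.
So the section becomes a function. It extends to $\UU$ by~(1) and normality.
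By~(2) its pullback to $\widehat E$ is a nonzero function of bidegree $k(1-2q,1+2q)$. This contradicts~\eqref{eq-cone}.
\end{proof}

\section{\label{sec-construction}Construction of a net}

In this section and the next one we fix $s\geqslant 3$ and put $n=s-2$.
Put $m=2$ if $s=3$, and $m=1$ if $s\geqslant 4$.
Let $B$ be a space of dimension $13$, and let $W_0=\f_{s-1}(B)$.

\begin{definition}
\label{def-admissible}
Let $A,H$ be vector spaces and $\beta:B^{\otimes n}\to\Hom(A,H^*)$ a linear map.
A map $X:A\to H$ is \emph{$\beta$-admissible} if
\begin{equation}
\label{eq-admissible}
\langle\beta(u)a,Xa'\rangle+\langle\beta(\bar u)a',Xa\rangle=0,\qquad u\in B^{\otimes n},\quad a,a'\in A.
\end{equation}
In the notation of~\eqref{eq-fox} define $\kappa'_\beta:A\otimes B^*\to H^*\otimes W_0^*$ and $\kappa''_\beta:H\otimes B^*\to A^*\otimes W_0^*$ by
$$
\kappa'_\beta(\xi)(\ell)=\sum_i\beta(\ell_i)\,\xi b_i,\qquad
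\kappa''_\beta(\psi)(\ell)=-\sum_i\beta(\bar\ell_i)^T\psi b_i.
$$
\end{definition}

If $N=(A,H)$ is a net all of whose maps are $\beta$-admissible, then $\kappa_\beta=(\kappa'_\beta,\kappa''_\beta)$ is a morphism $N\otimes B^*\to N^T\otimes W_0^*$.
We shall construct $N$ and $\beta$ so that there are no other admissible maps and $\kappa_\beta$ is injective with negative cokernel.

\begin{proposition}
\label{prop-M}
There is a net $M$ of size $154\to 140$, containing the direct sum $\tau^{13}$ as a subnet, and there are subnets $M_1,\dots,M_{41}\subset M$ of size $133\to 133$, such that\\
\emph{(1)} $M_i+M_j=M$ for $i\neq j$\emph{;}\\
\emph{(2)} the nets $M$, $M_j$, $M_j^T$ and $(M_i\cap M_j)^T$ for $i\neq j$ are negative\emph{;}\\
\emph{(3)} any linear map $M'\to M''$ that takes each $M_j'$ to $M_j''$ is given by some $x\in K$\emph{;}\\
\emph{(4)} for each $x\in E$ at most one of the maps $x:M_j'\to M_j''$ is degenerate, and its kernel is a line that does not lie in $(\tau^{13})'$.
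\end{proposition}

\begin{proof}
Consider the affine space of the following data: a net $M$ of the given size whose first $39$ columns are those of $\tau^{13}$ extended by zeros, and maps $\pi_1,\dots,\pi_{41}:M''\to\C^7$.
For a basis $x_1,x_2,x_3$ of $K$ put
$$
\Pi_j=(\pi_jx_1,\pi_jx_2,\pi_jx_3):M'\to\C^{21},\qquad M_j=(\Ker\Pi_j,\Ker\pi_j).
$$
If $\Pi_j$ is surjective, then $M_j$ has the required size.
If $(\Pi_i,\Pi_j)$ is surjective, then so is $(\pi_i,\pi_j)$, and $M_i+M_j=M$.
We show that very general data satisfy~(1)--(4).

(1), (2). Let $I$ be the net of size $3\to 1$ given by the row of coordinates of $x$. Our family contains the nets
$$
\Theta^{14}\oplus\tau^{13}\oplus\Sigma_{31},\qquad
I^7\oplus\tau^{13}\oplus\Sigma_{94},\qquad
I^7\oplus I^7\oplus(\Theta^T)^{14}\oplus\tau^{14}.
$$
The first one is negative.
For the second one let $\pi_j$ be the projection to $(I^7)''$. Then $M_j$ and $M_j^T$ are negative.
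For the third one let $\pi_i,\pi_j$ be the two such projections. Then $(\Pi_i,\Pi_j)$ is surjective and $(M_i\cap M_j)^T=\Theta^{14}\oplus(\tau^T)^{14}$ is negative.
Now apply Proposition~\ref{prop-negative} to each condition separately.

(3). This condition is open on the set where all $\Pi_j$ are surjective, so one example suffices.
Take $M,\pi_1,\dots,\pi_{20}$ general. Then $(\pi_1,\dots,\pi_{20})$ is an isomorphism.
Take the other $21$ maps of the form $\pi_1+R\pi_j$, with $R=1$ for $j=2,\dots,20$, and with $R$ equal to each of two generators of the algebra $\End\C^7$ for $j=2$.
A map $X$ as in~(3) satisfies $\pi_jX=\sum_tg_{jt}\pi_jx_t$ for some $g_{jt}\in\End\C^7$.
Since $(\Pi_1,\Pi_j)$ is surjective, the same condition for $\pi_1+R\pi_j$ gives $g_{1t}R=Rg_{jt}$.
Hence $g_{1t}=\dots=g_{20,t}$ is a scalar $g_t$, and $X=\sum g_tx_t$.

(4). Since $\dim E=1$, it suffices to show that for a fixed $x\in E$ the claim fails in codimension at least $2$.
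We may assume $x=x_3$.
Let $F_0$ be the kernel of $x$ on $(\tau^{13})'$, so $\dim F_0=13$.
Then $\dim(x_1F_0+x_2F_0)=26$, because $E$ contains no line.
The last $115$ columns of $x$ give an arbitrary map to the $114$-dimensional space $M''/x(\tau^{13})'$. It is surjective outside codimension $2$.
In this case $F=\Ker x\subset M'$ has dimension $14$.
The last columns of $x_1,x_2$ are arbitrary too, so $\dim(x_1F+x_2F)=28$ outside codimension at least $2$.
For such $M$ the maps $(\pi_jx_1,\pi_jx_2):F\to\C^{14}$ are arbitrary independent square matrices. Their kernels are the kernels of $x$ on $M_j'$.
Outside codimension $2$ all these matrices are injective on the hyperplane $F_0$, and no two of them are degenerate.
\end{proof}

Introduce new indices $1^*,\dots,41^*$ and put $M_{j^*}=M_j^T$. Below $\mu,\nu$ run over all $82$ indices.
We say that $j$ and $j^*$ have \emph{class} $j\bmod 3$.
Split the basis of $B$ into three sets of four letters and one extra letter.
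Let $B_0,B_1,B_2$ be the spans of the three sets.

\begin{proposition}
\label{prop-c}
There are linear maps $c_\nu:B^{\otimes n}\to\End\C^m$ with $c_{j^*}(u)=-c_j(\bar u)^T$ such that\\
\emph{(1)} if $\nu$ has class $k$, then $c_\nu$ is surjective and vanishes on all words that contain a letter outside $B_k$\emph{;}\\
\emph{(2)} if $c_\mu(u)P=Qc_\nu(u)$ for all $u$, with $\mu,\nu$ of the same class, then $P=Q$ is a scalar matrix, which is zero for $\mu\neq\nu$\emph{;}\\
\emph{(3)} the map $\chi_\nu:\C^m\otimes B^*\to\C^m\otimes W_0^*$, $\chi_\nu(\psi)(\ell)=\sum_ic_\nu(\ell_i)\psi b_i$, is injective.
\end{proposition}

\begin{proof}
Let $j$ have class $k$. Because of~(1) we only have to define $c_j$ on $B_k^{\otimes n}$.

Let $s=3$, and let $e_0,\dots,e_3$ be the letters of $B_k$.
Put $c_j(e_0)=1$ and $c_j(e_t)=\sigma_t+j$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices. Here $c_{j^*}=c_j^T$.
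In~(2) the choice $u=e_0$ gives $P=Q$.
The triples $(c_\nu(e_t))$ are irreducible and pairwise inequivalent: the trace determines $j$, and $\sigma_1\sigma_2\sigma_3=-\sigma_1^T\sigma_2^T\sigma_3^T$ is a nonzero scalar.
So~(2) follows from Schur's lemma.
If $\chi_\nu(\psi)=0$, then $c_\nu(b)\psi b'=c_\nu(b')\psi b$ for all $b,b'\in B$.
Hence $\psi b=c_\nu(b)\psi e_0$, and $\psi e_0$ is killed by all commutators in $\End\C^2$. So $\psi=0$.

Let $s\geqslant 4$. For each $j$ choose its own general basis $e_0,\dots,e_3$ of $B_k$, and let $c_j$ be the coefficient of the word $e_1e_2^{n-2}e_3$.
Up to sign, $c_{j^*}$ is the coefficient of $e_3e_2^{n-2}e_1$.
No two of these functionals are proportional, which gives~(2).
Claim~(3) does not depend on the basis $(b_i)$, so we may assume that this basis contains $e_0,\dots,e_3$.
The words $e_1e_2^{n-2}e_3b_i$ have distinct multidegrees, so it suffices to show that each of them occurs in a Lie element.
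Such a word has the form $u_1eu_2$, where the letter $e$ occurs only once.
It occurs in $(u_1\bar u_2)\cdot e$, since all its contributions to this element have the same sign.
The same argument applies to $c_{j^*}$.
\end{proof}

Let $\varepsilon$ be the first basis vector of $\C^m$. Put
$$
\wt N=(\wt A,\wt H)=\bigoplus_\nu M_\nu\otimes\C^m.
$$
Map each summand $M_j\otimes\varepsilon$ to $M$ by inclusion, and map the other coordinate summands to zero.
By Proposition~\ref{prop-M}(1) we obtain an exact sequence, which defines the net $N=(A,H)$:
\begin{equation}
\label{eq-N}
0\to N\to\wt N\to M\to 0,\qquad \dim A=10906\,m-154,\quad \dim H=\dim A+14.
\end{equation}
Identify $\wt N^T$ with $\wt N$ by exchanging $j$ and $j^*$.
Define $\wt\beta(u)=\bigoplus_\nu 1\otimes c_\nu(u):\wt A\to\wt A=\wt H^*$.
Then $-\wt\beta(\bar u)^T$ acts on $\wt H$ by the same formula.
So all maps of the net $\wt N$ are $\wt\beta$-admissible.
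Let $\beta(u):A\to H^*$ be the restriction of $\wt\beta(u)$. Then all maps of $N$ are $\beta$-admissible.

\begin{proposition}
\label{prop-rigid}
The map $x\mapsto x|_A$ is an isomorphism of $K$ onto the space of $\beta$-admissible maps.
The vectors $\beta(u)a$ span $H^*$.
\end{proposition}

\begin{proof}
Let $(\wt A_k,\wt H_k)$ be the sum of the summands of $\wt N$ of class $k$.
The projection $A\to\wt A_k$ is onto, because the summands of the other classes already map onto $M$.
Hence the vectors $\wt\beta(u)a$ with $u\in B_k^{\otimes n}$, $a\in A$ span $\wt A_k$.
This proves the second claim. It also follows that $x\mapsto x|_A$ is injective: if $x|_A=0$, then $x$ vanishes on $\wt A$, on $M'$ and on $\tau'$.

Let $X$ be admissible, and let $a'\in A$ have zero projection to $\wt A_k$.
Equation~\eqref{eq-admissible} for $u\in B_k^{\otimes n}$ shows that $Xa'$ has zero projection to $\wt H_k$.
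So $X$ is the restriction of a direct sum of maps $X_k:\wt A_k\to\wt H_k$.
For them~\eqref{eq-admissible} reads $X_k^T(\bigoplus 1\otimes c_\nu(u))=(\bigoplus 1\otimes c_\nu(u))X_k$.
Apply Proposition~\ref{prop-c}(2) to the $m\times m$ blocks of this equation.
We see that $X$ is the restriction of $\bigoplus_\nu X_\nu\otimes 1$, where $X_\nu:M_\nu'\to M_\nu''$ and $X_{j^*}=X_j^T$.
Since $XA\subset H$, this sum induces a map $M'\to M''$ that extends every $X_j$.
It remains to use Proposition~\ref{prop-M}(3).
\end{proof}

The morphism $\kappa_\beta$ is the restriction to $N\otimes B^*$ of the composition
$$
\widehat\kappa:\ \wt N\otimes B^*\xrightarrow{\ \kappa_{\wt\beta}\ }\wt N^T\otimes W_0^*\longrightarrow N^T\otimes W_0^*.
$$

\begin{proposition}
\label{prop-coker}
The morphism $\widehat\kappa$ is injective, and the net $\Gamma=\Coker\kappa_\beta$ is negative.
\end{proposition}

\begin{proof}
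The morphism $\kappa_{\wt\beta}=\bigoplus 1\otimes\chi_\nu$ is injective, with cokernel $\Omega=\bigoplus M_\nu\otimes\Coker\chi_\nu$.
Since $N^T=\wt N^T/M^T$, the morphism $\widehat\kappa$ has the same kernel and cokernel, up to isomorphism, as the natural morphism $\omega:M^T\otimes W_0^*\to\Omega$.

Take a multihomogeneous basis of $W_0$.
An element $\ell$ of this basis has $n+1<3n$ letters, so it has fewer than $n$ letters from some $B_k$.
Choose two distinct indices $i=i(\ell)$, $j=j(\ell)$ in $\{1,\dots,41\}$ of class $k$.
All elements of the images of $\chi_{i^*}$ and $\chi_{j^*}$ vanish at $\ell$.
So evaluating at $\ell$ and taking the first coordinate in $\C^m$ gives a morphism $\Omega\to M_i^T\oplus M_j^T$.
Together these morphisms form a surjection
$$
\Omega\to\bigoplus_\ell\bigl(M_{i(\ell)}^T\oplus M_{j(\ell)}^T\bigr),
$$
whose kernel is a direct sum of copies of the nets $M_\nu$.
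Its composition with $\omega$ is the direct sum of the restriction morphisms $M^T\to M_i^T\oplus M_j^T$.
They are injective with cokernels $(M_i\cap M_j)^T$, since $M_i+M_j=M$.
Thus $\omega$ is injective, and its cokernel is negative by Propositions~\ref{prop-negative} and~\ref{prop-M}(2).
Finally, \eqref{eq-N} gives an exact sequence $0\to M\otimes B^*\to\Gamma\to\Coker\widehat\kappa\to 0$, and $M$ is negative.
\end{proof}

\section{\label{sec-top}Casimir functions of the two top layers}

Let $\g$ be the free nilpotent Lie algebra of step $s$ on $V=A\oplus B$. By~\eqref{eq-N} its rank is
$$
r_s=21671\quad(s=3),\qquad r_s=10765\quad(s\geqslant 4),
$$
and $\dim H=r_s+1$.
Write $W=\g_{s-1}=W_0\oplus W_1\oplus W_2\oplus\dots$, where $W_k$ is the part of degree $k$ in $A$.
Let $D$ be the kernel of the bracket $V\otimes W\to\g_s$.

\begin{definition}
Let $\VV$ be the set of pairs $\phi\in\Hom(V,H)$, $\alpha\in\Hom(W,H^*)$ such that $\dim\Ker\phi\leqslant 2m-1$ and the formula
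\begin{equation}
\label{eq-z}
z([v,\ell])=\langle\alpha(\ell),\phi v\rangle,\qquad v\in V,\quad\ell\in W,
\end{equation}
defines a functional $z$ on $\g_s$. Let $\VV^0\subset\VV$ be the subset where $\phi$ is injective.
\end{definition}

Choose $r_s+1$ elements of $W$, and let $\Delta(\alpha)$ be the determinant of their images in $H^*$.
A subscript $\Delta$ denotes the locus $\Delta\neq 0$.
The next statement is a form of the transfer principle~\cite{grosshans}.

\begin{proposition}
\label{prop-transfer}
The set $\VV$ is an irreducible normal variety, and $\VV\setminus\VV^0$ has codimension at least~$2$.
Moreover, $\OO(\VV_\Delta)\simeq\OO(\SL(H))\otimes\Cas^+(\g)[\Delta^{-1}]$.
\end{proposition}

\begin{proof}
The scheme $\VV$ is cut out by $\dim D$ bilinear equations.
For a fixed $\phi$ with kernel $C$ they are linear in $\alpha$, and the relations between them form the space $D\cap(C\otimes W)$.
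This space is zero if $\dim C\leqslant 1$, since commuting elements of a free Lie algebra are proportional.
For $s=3$ we have $D=\Lambda^3V$, and this space is $\Lambda^3C$.
The maps $\phi$ with $\dim C=c$ form a set of codimension $c(c+1)$.
Hence $\VV^0$ is a vector bundle of the expected dimension over the set of injective maps.
The other strata have dimension smaller by $c(c+1)-\binom{c}{3}\geqslant 2$.
So $\VV$ is an irreducible local complete intersection that is smooth in codimension one. Therefore it is normal, and $\OO(\VV_\Delta)=\OO(\VV^0_\Delta)$.

The group $\SL(H)$ acts transitively on injective maps $\phi$.
Fix one of them and write $H=\phi V\oplus\C h_0$.
Then $\alpha$ is the same as a pair $(w,z)$, where $w=\langle\alpha(\cdot),h_0\rangle$. The stabilizer of $\phi$ acts on these pairs by~\eqref{eq-shift}.
The function $\Delta$ becomes one of the determinants of~\cite[Section~4]{podobryaev}, and $\OO(\VV^0_\Delta)^{\SL(H)}=\Cas^+(\g)[\Delta^{-1}]$.
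Take the matrix whose determinant is $\Delta$ and divide one of its vectors by $\Delta$. This gives an equivariant map $\VV^0_\Delta\to\SL(H)$.
So $\VV^0_\Delta$ is the product of $\SL(H)$ and a fiber of this map.
\end{proof}

For $(\phi,\alpha)\in\VV$ put
$$
X=\phi|_A,\qquad\psi=\phi|_B,\qquad y=\alpha|_{W_0}\in H^*\otimes W_0^*,\qquad\beta_\alpha(u)a=\alpha(u\cdot a).
$$
We shall use only two groups of the equations of $\VV$.
By~\eqref{eq-fox} we have $[a,\ell]=-\sum_i[b_i,\bar\ell_i\cdot a]$ for $\ell\in W_0$. Applying $z$ we get
\begin{equation}
\label{eq-first}
X^Ty=\kappa''_{\beta_\alpha}(\psi).
\end{equation}
By the Leibniz rule $[a',u\cdot a]+[a,\bar u\cdot a']=\sum_i[b_i,w_i]$ for some $w_i\in W_2$ that depend on $u,a,a'$. Hence
\begin{equation}
\label{eq-second}
\langle\beta_\alpha(u)a,Xa'\rangle+\langle\beta_\alpha(\bar u)a',Xa\rangle=\sum_i\langle\alpha(w_i),\psi b_i\rangle.
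\end{equation}
Fix a complement $Y$ to $\Image\kappa'_\beta$ in $H^*\otimes W_0^*$, and identify it with $\Gamma'$.

\begin{proposition}
\label{prop-curve}
There is a morphism $\gamma:\widehat E\to\VV$ such that at the point $\gamma(x,\eta)$ we have $X=x|_A$, $\beta_\alpha=\beta$, $\alpha|_{W_2}=0$, and $y\in Y$ is an injective linear function of $\eta$.
\end{proposition}

\begin{proof}
First we solve the equations on the bigger space $\wt V=\wt A\oplus B$.
For $x\in K$ let $\wt\phi:\wt V\to\wt H$ be equal to $x$ on $\wt A$ and to zero on $B$.
Let $\wt\alpha:\f_{s-1}(\wt V)\to\wt H^*$ be given by $\wt\alpha(u\cdot a)=\wt\beta(u)a$ in degree one in $\wt A$, and by zero in the other degrees.
Define $\wt z\in\f_s(\wt V)^*$ in degree two in $\wt A$ by
$$
\wt z([u'\cdot a',u\cdot a])=\langle\wt\beta(\overline{u'}u)a,xa'\rangle,\qquad\deg u+\deg u'=n,
$$
and by zero in the other degrees.
The right side is skew-symmetric because $x$ is admissible. So $\wt z$ is well defined by the elimination theorem.
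It vanishes on $[B,\f_{s-1}(\wt V)]$, since $\overline{bu'}u+\overline{u'}bu=0$.
Thus $\wt\phi,\wt\alpha,\wt z$ satisfy~\eqref{eq-z}.

Choose $\xi_\eta\in\Hom(B,\wt A)$, linear in $\eta$, such that the image of $\xi_\eta b_i$ in $M'$ is the vector $\eta$ in the $i$-th copy of $\tau'$.
Adding to $\xi_\eta$ a linear function of $\eta$ with values in $\Hom(B,A)$, we arrange that $\widehat\kappa(\xi_\eta)\in Y$.
Let $\iota:\f(V)\to\f(\wt V)$ be the homomorphism $a\mapsto a$, $b\mapsto b+\xi_\eta b$.
For $(x,\eta)\in\widehat E$ put
$$
\phi=\wt\phi\circ\iota|_V,\qquad\alpha(\ell)=\wt\alpha(\iota\ell)|_H.
$$
The map $\phi$ takes values in $H$ because $\tau(x)\eta=0$. Equation~\eqref{eq-z} holds with $z=\wt z\circ\iota$.
Clearly $X=x|_A$, $\beta_\alpha=\beta$ and $\alpha|_{W_2}=0$.
By~\eqref{eq-subst} we have $y=\widehat\kappa(\xi_\eta)$, which is injective in $\eta$ by Proposition~\ref{prop-coker}.

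It remains to estimate $\Ker\phi$.
The map $a+b\mapsto a+\xi_\eta b$ embeds $V$ into the preimage of $(\tau^{13})'$ in $\wt A$, and $\phi$ is the restriction of $x$ to this copy of $V$.
By Proposition~\ref{prop-M}(4) the kernel of $x$ on $\wt A$ has dimension $0$ or $2m$.
In the second case it contains a vector of $M_j'\otimes\varepsilon$ that is not in this preimage.
Hence $\dim\Ker\phi\leqslant 2m-1$.
\end{proof}

\begin{theorem}
\label{th-top}
For the free nilpotent Lie algebra $\g$ of step $s\geqslant 3$ and rank $r_s$ the algebra $\Cas^+(\g)$ is not finitely generated.
\end{theorem}

\begin{proof}
Assume the contrary.
By Proposition~\ref{prop-rigid} we can form $\Delta$ from elements of $W_1$ so that $\Delta(\alpha)\neq 0$ whenever $\beta_\alpha=\beta$.
By Proposition~\ref{prop-transfer} the algebra $\OO(\VV_\Delta)$ is finitely generated.

First we impose the condition $y\in Y$ by passing to an \'etale slice.
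The group $\Xi=\Hom(B,A)$ acts on $\g$ by the automorphisms $g_\xi:a\mapsto a$, $b\mapsto b+\xi b$.
It acts on $\VV$ by $(\phi,\alpha)\mapsto(\phi g_\xi,\alpha g_\xi)$.
Let $S\subset\Hom(W,H^*)$ be the subspace $y\in Y$.
By~\eqref{eq-subst} and equivariance, the map
$$
\Xi\times S\to\Hom(W,H^*),\qquad(\xi,\alpha)\mapsto\alpha g_\xi,
$$
is \'etale wherever $\kappa'_{\beta_\alpha}$ maps $\Xi$ isomorphically onto a complement of $Y$.
Choose a maximal minor of $\kappa''_{\beta_\alpha}$ that is nonzero for $\beta_\alpha=\beta$; it exists by Proposition~\ref{prop-coker}.
Let $S'\subset\Xi\times S$ be the principal open set where the condition on $\kappa'_{\beta_\alpha}$ holds, this minor is nonzero, and $\Delta(\alpha g_\xi)\neq 0$. Put
$$
\UU=\{(\xi,\phi,\alpha)\mid(\xi,\alpha)\in S',\ (\phi,\alpha)\in\VV\}\simeq\VV_\Delta\times_{\Hom(W,H^*)}S'.
$$
This variety is \'etale over $\VV$, so it is normal and has pure dimension $\dim\VV$.
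By flat base change $\OO(\UU)$ is generated by $\OO(\VV_\Delta)$ and $\OO(S')$, so it is finitely generated.
The morphism $\gamma$ lifts to $\UU$ with $\xi=0$.

Now we check the hypotheses of Proposition~\ref{prop-criterion} for the maps $X$ and $y$, with $K_1=\Hom(A,H)$. This will give a contradiction.
Condition~(2) is Proposition~\ref{prop-curve}.

The map $X$ is nowhere zero, since $\dim\Ker\phi\leqslant 3$.
On a fiber of $\VV^0$ over $\phi$ the functional $z$ is arbitrary, and $y=0$ implies $z([A,W_0])=0$.
So $\{y=0\}$ has codimension at least $\dim A\cdot\dim W_0\geqslant\dim\Xi+2$ in $\VV^0$.
The part of $\UU$ where $\phi$ is not injective has codimension at least $2$. Condition~(1) follows.

The chosen minor gives a left inverse $\lambda$ of $\kappa''_{\beta_\alpha}$, which is regular on $\UU$ and depends only on $\beta_\alpha$.
From~\eqref{eq-first} we get
$$
\psi=\lambda(X^Ty),\qquad(1-\kappa''_{\beta_\alpha}\lambda)(X^Ty)=0.
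$$
The second equation is bilinear in $(X,y)$, and its coefficients are constant on $\gamma(\widehat E)$.
Substitute the first equation into~\eqref{eq-second}, and regard the result as a linear equation in $X$, with $y$ included in the coefficients.
These coefficients are also constant on $\gamma(\widehat E)$, because $\alpha(w_i)=0$ there.
For the constant values the linear equations say that $X$ is $\beta$-admissible, that is, $X\in K$ by Proposition~\ref{prop-rigid}.
The bilinear equations say that $X^Ty\in\Image\kappa''_\beta$.
So the set of solutions is $Z(\Gamma)$, and $\Gamma$ is negative by Proposition~\ref{prop-coker}.
This is condition~(3).
\end{proof}

\section{\label{sec-any}Free nilpotent groups of other ranks and steps}

We show that the algebras of Theorem~\ref{th-top} are quotients of the Casimir algebras of almost all free nilpotent Lie algebras of step at least 3.
The quotient map is the restriction to an affine subspace that does not pass through the origin.

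\begin{proposition}
\label{prop-restriction}
Let $\el=\h\ltimes\m$, where $\m$ is an ideal and $\h$ is free nilpotent of step $\sigma\geqslant 3$.
Let $\ab\subset\el$ be an ideal that contains all commutators of length $\sigma-1$ and satisfies $[\el,[\el,\ab]]=0$.
Suppose that $\el$ is spanned by $\h_1$, elements $v_1,\dots,v_d$, and the centralizer of $\ab$.
Suppose that $u_1,\dots,u_d\in\ab\cap\m$ and $z_0\in\el^*$ satisfy
$$
z_0([v_j,u_i])=\delta_{ij},\qquad z_0(u_i)=0,\qquad z_0(\h)=z_0([\h,\el])=0.
$$
Then the restriction to $z_0+\m^\perp\simeq\h^*$ is a homomorphism $\rho:\Cas(\el)\to\Cas(\h)$ whose image contains $\Cas^+(\h)$.
\end{proposition}

\begin{proof}
The coadjoint action of $\h$ fixes $z_0$ and preserves $\m^\perp$. So $\rho$ takes values in $\Cas(\h)$.

The function $\delta=\det([v_j,u_i])$ is a polynomial in central elements. It equals $1$ on $z_0+\m^\perp$.
Let $V_1$ be the span of the $v_j$, and let $\delta(p)\neq 0$.
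For $v\in\h_1$ there is a unique $\iota_pv\in v+V_1$ with $p([\iota_pv,u_i])=0$ for all $i$.
The map $\iota_p$ depends only on the values of $p$ on the center.
It extends to a homomorphism $\h\to\el$ that takes $\h_{\sigma-1}\oplus\h_\sigma$ to $\ab$.
Also, there is a unique $v'\in V_1$ such that $p^\circ=(p+p([v',\,\cdot\,]))|_{\ab}$ vanishes on all $u_i$.

The coadjoint action changes $p|_{\ab}$ only by functionals $p([v,\,\cdot\,])$ with $v\in\h_1+V_1$.
So it changes $p^\circ$ by $p([\iota_pv,\,\cdot\,])$ with $v\in\h_1$, and it changes $p^\circ\circ\iota_p$ by a shift~\eqref{eq-shift}.
Hence for $f\in\Cas^+(\h)$ and large $k$ the function $\delta(p)^kf(p^\circ\circ\iota_p)$ is an invariant polynomial on $\el^*$.
On $z_0+\m^\perp$ the map $\iota_p$ is the inclusion and $p^\circ=p|_{\ab}$. So this polynomial restricts to $f$.
\end{proof}

\begin{proposition}
\label{prop-rank}
Let $\g$ and $\h$ be free nilpotent of the same step $s\geqslant 3$, and let $\dim\g_1\geqslant\dim\h_1+4$.
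Then $\Cas^+(\h)$ is a quotient of $\Cas(\g)$.
\end{proposition}

\begin{proof}
Let $\g$ be freely generated by $\h_1$ and $v_1,\dots,v_d$, where $d\geqslant 4$. Let $\m$ be the ideal generated by the $v_j$.
As in~\cite[Proposition~3]{podobryaev}, put $u_i=(\ad v_i)^{s-2}v_{i+1}$ with indices modulo $d$.
Let $z_0$ equal $1$ on the elements $[v_i,u_i]$ and vanish in all other multidegrees.
Proposition~\ref{prop-restriction} applies with $\el=\g$ and $\ab=\g_{s-1}\oplus\g_s$.
It remains to show that $\rho$ takes values in $\Cas^+(\h)$.

Let $\h'$ be the subalgebra generated by $\h_1$ and $t=[v_1,v_3]$. Then $z_0([\h',\g])=0$.
By the elimination theorem the ideal generated by all generators $e\neq v_1$ is free, up to degree $s$, on the elements $(\ad v_1)^ke$.
These elements include $t$ and a basis of $\h_1$.
Inside this ideal take the ideal generated by the remaining ones, and let $\m'$ be its sum with $\C v_1$.
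Then $\g=\h'\oplus\m'$, $[\h',\m']\subset\m'$ and $\m'\subset\m$.

So the restriction of $f\in\Cas(\g)$ to $z_0+\m'^\perp$ lies in $\Cas(\h')$.
Its component of degree zero in the generator $t$ is $\rho(f)$, and this component also lies in $\Cas(\h')$.
For a homogeneous basis $(e_i)$ of $\h$ we get
$$
0=\{t,\rho(f)\}=\sum_i[t,e_i]\,\frac{\partial\rho(f)}{\partial e_i}.
$$
The elements $[t,e_i]$ with $\deg e_i\leqslant s-2$ are linearly independent modulo $\h$. Hence $\rho(f)$ does not depend on these $e_i$.
\end{proof}

\begin{proposition}
\label{prop-step}
Let $\g$ be free nilpotent of step $s=3k+e$, where $k\geqslant 4$ and $1\leqslant e\leqslant 3$.
Let $\h$ be free nilpotent of step $3$ with $3\leqslant\dim\h_1\leqslant\dim\g_k$.
Then $\Cas(\h)$ is a quotient of $\Cas(\g)$.
\end{proposition}

\begin{proof}
Put $\el=\g_k\oplus\dots\oplus\g_s$.
By the Shirshov--Witt theorem $\el$ is free, up to degree $s$, on a graded subspace $P=\bigoplus_{i\geqslant k}P_i$, and $P_i=\g_i$ for $k\leqslant i<2k$.
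For an ideal $\mathfrak{r}$ of a free Lie algebra $\f$ the module $\mathfrak{r}/[\mathfrak{r},\mathfrak{r}]$ embeds into a free $U(\f/\mathfrak{r})$-module~\cite{shmelkin}, and enveloping algebras have no zero divisors.
So for $i<k$ and $i+j\leqslant s$ the bracket $\g_i\times P_j\to\el/[\el,\el]\simeq P$ has no zero divisors.
Consequently $\dim P_j$ is nondecreasing for $k\leqslant j\leqslant s$, and $\dim P_{s-i}\geqslant\dim\g_i$ for all $i\leqslant k+e$.

Realize $\h$ as the subalgebra generated by a subspace $\h_1\subset P_k$.
Extend a basis of $\h_1$ to a homogeneous basis of $P$. Let $\m$ be the ideal of $\el$ generated by the added elements.
Let $v_1,\dots,v_d$ be those of them that have degree at most $k+e$.
Choose distinct basis elements $u_j\in P_{s-\deg v_j}$.
Let $z''\in\g_s^*$ equal $1$ on the elements $[v_j,u_j]$ and vanish in all other multidegrees with respect to the basis of $P$.
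Put $z_0=z'+z''$, where $z'\in\g_s^*$ is a general functional that vanishes on $[\el,\el]\cap\g_s$.
Proposition~\ref{prop-restriction} applies with $\sigma=3$ and $\ab=\g_{2k}\oplus\dots\oplus\g_s$.
By Remark~\ref{rem-layers} the homomorphism $\rho:\Cas(\el)\to\Cas(\h)$ is onto.

Let $i<k$ and $0\neq\zeta\in\g_i$.
The equality $z_0([\zeta,P_{s-i}])=0$ imposes $\dim P_{s-i}>\dim\PP(\g_i)$ independent conditions on $z'$.
So for general $z'$ it holds for no such $\zeta$.
Choose subspaces $Q_i\subset P_{s-i}$ that are in perfect duality with $\g_i$ under $z_0([\,\cdot\,,\,\cdot\,])$.
Let $\delta_1\in S(\g_s)$ be the product of the determinants of the brackets $\g_i\times Q_i\to\g_s$, so that $\delta_1(z_0)\neq 0$.
By Remark~\ref{rem-layers} we have $\Cas(\g)\subset\Cas(\el)$.

Let $p\in\g^*$ and $\delta_1(p)\neq 0$.
Acting successively by $\exp\g_1,\dots,\exp\g_{k-1}$, we bring $p$ in a unique way to a functional $p^\sharp$ that vanishes on all $Q_i$.
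It is polynomial in $p$ and $\delta_1^{-1}$.
An element $\exp\zeta$, where the lowest component of $\zeta$ has degree $i<k$, changes the restriction of $p^\sharp$ to $Q_i$.
So the orbit of $p$ determines $p^\sharp$ up to the action of $\exp\el$.
Hence for $f\in\Cas(\el)$ and large $q$ the function $\delta_1(p)^qf(p^\sharp)$ lies in $\Cas(\g)$.
Since $Q_i$ and $\g_s$ lie in $\m$, its image under $\rho$ is $\delta_1(z_0)^q\rho(f)$.
Thus $\rho(\Cas(\g))=\Cas(\h)$.
\end{proof}

\begin{theorem}
\label{th-main}
Let $\g$ be the free nilpotent Lie algebra of rank $r$ and step $s$ over a field of characteristic zero.
The algebra of Casimir functions $\Cas(\g)$ is not finitely generated in each of the following cases\emph{:}\\
\emph{(1)} $s=3$ and $r\geqslant 21675$\emph{;}\\
\emph{(2)} $s\geqslant 4$ and $r\geqslant 10769$\emph{;}\\
\emph{(3)} $s\geqslant 58$ and $r\geqslant 2$.\\
In particular, it is finitely generated for only finitely many pairs with $r\geqslant 2$ and $s\geqslant 3$.
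\end{theorem}

\begin{proof}
Cases~(1) and~(2) follow from Theorem~\ref{th-top} and Proposition~\ref{prop-rank}.
In case~(3) write $s=3k+e$ with $k\geqslant 19$ and $1\leqslant e\leqslant 3$.
By Witt's formula $\dim\g_k\geqslant(2^{19}-2)/19=27594>r_3$.
Apply Proposition~\ref{prop-step} to the algebra $\h$ of rank $r_3$, and use Theorem~\ref{th-top} and Remark~\ref{rem-layers}.
\end{proof}

\section{\label{sec-appl}Applications}

\begin{corollary}
For rank $r\geqslant 21675$ the Casimir algebra of a free nilpotent Lie group is finitely generated if and only if the step is at most $2$.
\end{corollary}

\begin{proof}
Step 1 is trivial. For step 2 we have $\g\simeq\Lambda^2(V\oplus\C)$, and the group acts through the unipotent radical of a parabolic subgroup of $\SL(V\oplus\C)$.
The invariants of such a radical in a representation of the whole reductive group are finitely generated~\cite{grosshans}.
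The other steps are covered by Theorem~\ref{th-main}.
\end{proof}

\begin{corollary}
In the cases of Theorem~\emph{\ref{th-main}} the center of the enveloping algebra $U(\g)$ is neither finitely generated nor Noetherian.
The same holds for the algebra of bi-invariant differential operators on the corresponding real free Carnot group.
\end{corollary}

\begin{proof}
For nilpotent $\g$ symmetrization is an algebra isomorphism of $\Cas(\g)$ onto this center~\cite[4.8.12]{dixmier}.
A connected graded commutative Noetherian algebra is finitely generated.
\end{proof}

The Casimir functions found in~\cite{podobryaev} for step 3 and rank $r\geqslant 3$ have degree at most one on the joint level sets of the linear Casimir functions.
For large rank a generating set admits no bound of this kind.

\begin{corollary}
In the cases of Theorem~\emph{\ref{th-main}} there is no $d$ such that $\Cas(\g)$ is generated by functions of degree at most $d$ on the joint level sets of the linear Casimir functions.
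\end{corollary}

\begin{proof}
These functions form a submodule of a finitely generated $S(\g_s)$-module.
So they generate a finitely generated algebra.
\end{proof}

\begin{thebibliography}{99}

\bibitem{beauville}
A.~Beauville, Determinantal hypersurfaces, \emph{Michigan Math. J.} 48 (2000), 39--64.

\bibitem{dixmier}
J.~Dixmier, \emph{Enveloping Algebras}, Graduate Studies in Mathematics 11, AMS, 1996.

\bibitem{eisenbud}
D.~Eisenbud, \emph{The Geometry of Syzygies}, Springer, 2005.

\bibitem{fnr}
F.~Filbir, D.~Nobile, M.~Rauscher, Fourier inversion on the group of signatures, arXiv:2509.06106.

\bibitem{grosshans}
F.\,D.~Grosshans, The invariants of unipotent radicals of parabolic subgroups, \emph{Invent. Math.} 73 (1983), 1--9.

\bibitem{lazarsfeld}
R.~Lazarsfeld, \emph{Positivity in Algebraic Geometry I}, Springer, 2004.

\bibitem{mukai}
S.~Mukai, Counterexample to Hilbert's fourteenth problem for the 3-dimensional additive group, RIMS preprint 1343, 2001.

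\bibitem{nagata}
M.~Nagata, On the 14-th problem of Hilbert, \emph{Amer. J. Math.} 81 (1959), 766--772.

\bibitem{ooms}
A.\,I.~Ooms, The Poisson center and polynomial, maximal Poisson commutative subalgebras, especially for nilpotent Lie algebras of dimension at most seven, arXiv:1110.0363.

\bibitem{podobryaev}
A.\,V.~Podobryaev, Casimir functions of free nilpotent Lie groups of steps three and four, arXiv:2006.00224.

\bibitem{rees}
D.~Rees, On a problem of Zariski, \emph{Illinois J. Math.} 2 (1958), 145--149.

\bibitem{reutenauer}
C.~Reutenauer, \emph{Free Lie Algebras}, Oxford University Press, 1993.

\bibitem{sachkov}
Yu.\,L.~Sachkov, Coadjoint orbits and time-optimal problems for step-2 free nilpotent Lie groups, \emph{Math. Notes} 108 (2020).

\bibitem{shmelkin}
A.\,L.~Shmel'kin, Wreath products of Lie algebras and their application in the theory of groups, \emph{Trudy Moskov. Mat. Obshch.} 29 (1973), 247--260.

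\bibitem{tevelev}
J.~Tevelev, Hilbert's 14th problem for $\mathbb{G}_a\times\mathbb{G}_a$, arXiv:2612.09366.

\bibitem{zariski}
O.~Zariski, The theorem of Riemann--Roch for high multiples of an effective divisor on an algebraic surface, \emph{Ann. of Math.} 76 (1962), 560--615.

\end{thebibliography}

\end{document}
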